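\documentclass{amsart}
\usepackage{amssymb,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exam}[thm]{Example}
\newcommand{\N}{\mathbb N}
\newcommand{\K}{\mathcal K}
\newcommand{\G}{\mathcal G}
\newcommand{\U}{\mathcal U}
\newcommand{\PP}{\mathcal P}
\newcommand{\ic}{\mathbin{\square}}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\co}{co}

\begin{document}

\title[Regularization and relaxation under weak convergence]{Regularization and relaxation under weak convergence: a dichotomy for Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tang, Zhang and Guo asked whether the Pasch--Hausdorff envelope preserves sequential weak lower semicontinuity. It does so exactly in reflexive spaces and Schur spaces. We determine the larger class of Banach spaces in which coercive sequentially weakly lower semicontinuous functions have any such Lipschitz regularization at all. The answer is a dichotomy for arbitrary Banach spaces. Either the sequential weak topology of the unit ball comes from a locally convex topology, and the sequential relaxation of a coercive function is a supremum of inf--convolutions; or this topology is not even regular, and no fixed countable number of relaxations suffices. The second case occurs iff the space contains a sequence of weakly null sequences placed like the basis of $\ell^1$. This extends the theorem of Rosenthal and Bourgain--Fremlin--Talagrand on weak closures of bounded sets, and it gives a nonlinear characterization of reflexivity for nonatomic Banach function spaces.
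\end{abstract}

\maketitle

\section{Introduction and the main results}\label{s1}

All Banach spaces are real, and none is assumed separable unless this is said. We write $B$ and $B^*$ for the closed unit balls of a Banach space $E$ and of its dual, $\wto$ for weak convergence, and $\N=\{1,2,\dots\}$. Sequences may repeat their terms, so a set containing $0$ contains a weakly null sequence.

We use the following terminology for a function $f:E\to(-\infty,+\infty]$.
\begin{enumerate}[(1)]
\item $f$ is \emph{sequentially weakly lower semicontinuous} (s.w.l.s.c) if $x_n\wto x$ implies $f(x)\le\liminf_n f(x_n)$. A real--valued $f$ is \emph{sequentially weakly continuous} (s.w.c) if both $f$ and $-f$ are s.w.l.s.c.
\item $f$ is \emph{admissible} if it is proper (not identically $+\infty$), bounded below, and coercive (all sets $\{f\le t\}$, $t\in\mathbb R$, are bounded). An example is the indicator $I_A$ of a nonempty bounded set $A$, equal to $0$ on $A$ and to $+\infty$ elsewhere.
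\item For a seminorm $p$, the \emph{inf--convolution} is $(f\ic p)(x)=\inf_y\{f(y)+p(x-y)\}$. The \emph{Pasch--Hausdorff envelopes} of $f$ are $f_k=f\ic k\|\cdot\|$, $k>0$.
\item If $f$ is bounded below, its \emph{sequential relaxation} is
\[
Rf(x)=\inf\{\liminf\nolimits_n f(x_n):x_n\wto x\}.
\]
We put $R^0f=f$, $R^{\alpha+1}f=R(R^\alpha f)$, and $R^\alpha f=\inf_{\beta<\alpha}R^\beta f$ for limit ordinals $\alpha$.
\end{enumerate}
A seminorm $p$ is \emph{completely continuous} if $x_n\wto0$ implies $p(x_n)\to0$. Such seminorms are norm continuous, and $\PP(E)$ denotes the set of all of them. The \emph{sequential weak topology} $\tau$ is the topology whose closed sets are the sequentially weakly closed subsets of $E$.

The direct method of the calculus of variations works with weakly convergent sequences, hence with $\tau$. Two operations accompany it. Relaxation should turn a function into an s.w.l.s.c one. Regularization should turn an s.w.l.s.c function into a Lipschitz one, keeping its semicontinuity, its infimum and its minimizers. We ask in which spaces these operations can be carried out.

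Tang, Zhang and Guo \cite{TZG} met the second question when they proved that the usual existence theorems of the direct method each characterize reflexivity. Their tool is the envelope $f_k$, about which they proved the following.

\begin{prop}[{\cite[Theorem 2.8 and Remark 2.9]{TZG}}]\label{p:tzg}
Suppose that $E$ is reflexive, or is a Schur space (weakly null sequences are norm null). If $f$ is proper, bounded below and s.w.l.s.c, then every $f_k$ is s.w.l.s.c.
\end{prop}

They left open whether this holds in every Banach space, and expected that it does not.

Sequential relaxation of coercive functions is usually justified by assuming that $E$ is reflexive or has a separable dual, see \cite[Chapter 8]{DM}. Both cases are covered by the theorem of Rosenthal and of Bourgain, Fremlin and Talagrand.

\begin{prop}[\cite{Ros77,BFT}]\label{p:bft}
If $E$ contains no isomorphic copy of $\ell^1$, then every point in the weak closure of a bounded set $A$ is the weak limit of a sequence in $A$.
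\end{prop}

In such spaces $\tau$ agrees with the weak topology on bounded sets. The hypothesis is not necessary for relaxation, as $\ell^1$ itself shows. On the whole space, $\tau$ was studied by Gonz\'alez and Guti\'errez under the name of the compact weak topology, together with the locally convex topology generated by $\PP(E)$.

\begin{prop}[\cite{GG}]\label{p:gg}
The topology $\tau$ is a locally convex topology on $E$ iff $E$ is reflexive or a Schur space.
\end{prop}

Coercive functions see only the restriction of $\tau$ to bounded sets, and there the obstruction is different. Call a family $(y_{n,m})_{n,m\in\N}$ in $B$ an \emph{array} if each of its rows is weakly null, that is, $y_{n,m}\wto0$ as $m\to\infty$ for each $n$. A \emph{diagonal} is a sequence $(y_{n_k,m_k})_k$ with $n_1<n_2<\cdots$. An array is an \emph{$\ell^1$--array} if there is $\delta>0$ such that
\begin{equation}\label{e:array}
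\Big\|\sum_{k=1}^l c_ky_{n_k,m_k}\Big\|\ge\delta\sum_{k=1}^l|c_k|
\quad\text{whenever } n_{k+1}>\max\{n_k,m_k\}\text{ for all }k<l,
\end{equation}
for all $l\in\N$ and all real $c_1,\dots,c_l$.

\begin{exam}\label{ex}
Let $r_m$ be the Rademacher functions and $\chi_n$ the characteristic function of $(2^{-n},2^{1-n})$. Then $y_{n,m}=2^n\chi_nr_m$ is an $\ell^1$--array in $L^1(0,1)$. More generally, an infinite $\ell^1$--sum of non--Schur spaces contains an $\ell^1$--array. Hence so do $\ell^1(\ell^2)$, $W^{1,1}(0,1)$, $C[0,1]$ and $\ell^\infty$.

A space without a copy of $\ell^1$ contains no $\ell^1$--array, since $(y_{k,k})_k$ would span one. Nor does a Schur space, since $\|y_{n,m}\|\ge\delta$. Further examples are $\ell^1\oplus\ell^2$, $\ell^2(\ell^1)$ and $c_0(\ell^1)$, see Remark \ref{r:sums}.
\end{exam}

We now state the results. Theorem \ref{t:env} is elementary and answers the question of \cite{TZG}. Theorem \ref{t:main} is the main result.

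\begin{thm}\label{t:env}
For a Banach space $E$ the following are equivalent:
\begin{enumerate}[(1)]
\item $E$ is reflexive or a Schur space.
\item $f_k$ is s.w.l.s.c for every $k>0$ and every proper s.w.l.s.c function $f$ bounded below.
\item The distance to every nonempty bounded sequentially weakly closed set is s.w.l.s.c.
\item Every proper s.w.l.s.c function bounded below is a supremum of s.w.l.s.c Lipschitz functions.
\end{enumerate}
\end{thm}

\begin{thm}\label{t:main}
For a Banach space $E$ the following are equivalent:
\begin{enumerate}[(1)]
\item $E$ contains no $\ell^1$--array.
\item Every array in $E$ has a weakly null diagonal.
\item For every bounded set $A$ containing no weakly null sequence there is $p\in\PP(E)$ with $p\ge1$ on $A$.
\item $Rf=\sup\{f\ic p:p\in\PP(E)\}$ for every admissible $f$.
\item $Rf$ is s.w.l.s.c for every coercive Lipschitz $f:E\to\mathbb R$.
\item There is a countable ordinal $\alpha$ such that $R^\alpha f$ is s.w.l.s.c for every admissible $f$.
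\item Every admissible s.w.l.s.c function is a supremum of s.w.c functions.
\item Every admissible s.w.l.s.c function is a supremum of s.w.l.s.c Lipschitz functions.
\item For every admissible s.w.l.s.c function there is a coercive s.w.l.s.c Lipschitz function with the same infimum and the same minimizers.
\item The topological space $(B,\tau)$ is regular.
\end{enumerate}
\end{thm}

Statement (3) is a separation theorem for nonconvex sets. It says that the weak sequential limits of a bounded set form its closure in the locally convex topology generated by $\PP(E)$. It contains Proposition \ref{p:bft}, see Remark \ref{r:bft}. The theorem thus leaves no intermediate behaviour. If $(B,\tau)$ is regular, then its topology comes from a locally convex one. If some fixed countable number of relaxations always suffices, then one suffices.

\begin{cor}\label{c:bfs}
Let $E$ be a Banach function space in the sense of \cite{BS} (so with the Fatou property) over a nonatomic $\sigma$--finite measure space. Then each statement of Theorem \ref{t:main} holds iff $E$ is reflexive.
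\end{cor}

In separable spaces we also learn exactly when Baire's approximation theorem holds for weak convergence, without coercivity.

\begin{cor}\label{c:baire}
A separable Banach space $E$ contains no $\ell^1$--array iff every proper s.w.l.s.c function bounded below on $E$ is the pointwise limit of a nondecreasing sequence of s.w.c functions.
\end{cor}

Several ingredients have known models. Statement (2) is a bounded form of Arhangel'ski\u\i's property $\alpha_4$. The $\ell^1$ estimate in Lemma \ref{l:diag} is Rosenthal's independence argument \cite{Ros74}. The ultrafilter and rank arguments follow the pattern of the proofs that definable selective coideals are bisequential, see \cite[Chapter 7]{Tod}. The tree in Proposition \ref{p:bad} is modelled on the space of Arhangel'ski\u\i\ and Franklin \cite{AF}. In other settings, Shibakov \cite{Shi} proved a dichotomy of sequential orders for countable analytic groups, and Schr\"oder \cite{Sch} proved that the sequential topology of a natural function space is not regular. Our main new step is the convexity assertion $(2)\Rightarrow(3)$, which rests on a selection lemma for finitely additive measures (Lemma \ref{l:select}).

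Section \ref{s2} contains the lemmas on arrays and convex hulls. Section \ref{s3} derives the stated results from them and closes with some remarks.

\section{Preliminaries on inf--convolutions, arrays and convex hulls}\label{s2}

We begin with routine properties of the two operations.

\begin{lem}\label{l:basic}
Let $f$ be proper and bounded below, and let $p$ be a seminorm.
\begin{enumerate}[(1)]
\item $f\ic p$ is real--valued, $\inf f\le f\ic p\le f$, and $|(f\ic p)(x)-(f\ic p)(y)|\le p(x-y)$. In particular $f\ic p$ is Lipschitz and s.w.c if $p\in\PP(E)$.
\item $\inf f\le Rf\le f$, and $g\le Rf$ for every s.w.l.s.c function $g\le f$.
\item If $f$ is Lipschitz, then so is $Rf$, with the same constant.
\item If $f$ is coercive, then so are $Rf$ and $f_k$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) and (2) follow from the definitions. For (3), $Rf$ is the infimum of the functions $x\mapsto\liminf_nf(x+v_n)$ over all weakly null $(v_n)$. For (4), if $\{f\le t\}\subset rB$ then $\{Rf<t\}\subset rB$, since $rB$ is weakly closed. Also, if $f_k(x)<t$, then $x$ is within distance $(t-\inf f)/k$ of $\{f\le t\}$.
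\end{proof}

Fix a free ultrafilter $\mathcal W$ on $\N$, and let $\U$ be the ultrafilter on $\N^2$ given by
\[
J\in\U\iff\{n:\{m:(n,m)\in J\}\in\mathcal W\}\in\mathcal W .
\]
Each member of $\U$ meets infinitely many rows in infinite sets, and each array converges weakly to $0$ along $\U$.

\begin{lem}\label{l:diag}
Suppose that $E$ contains no $\ell^1$--array, and let $(u_{n,m})$ be an array. Then there are $J_1,J_2,\ldots\in\U$ such that $u_{n_k,m_k}\wto0$ whenever $(n_k,m_k)$ lies eventually in each $J_i$. In particular, $(u_{n,m})$ has a weakly null diagonal.
\end{lem}

\begin{proof}
Passing to the closed span of the array, we may assume $E$ separable. Then the weak$^*$ topology of $B^*$ has a countable base. For $\varepsilon>0$ and $C\subset B^*$ put
\[
J_\varepsilon(C)=\{(n,m):x^*(u_{n,m})>\varepsilon\text{ for some }x^*\in C\},
\]
and call $C$ \emph{$\varepsilon$--small} if $J_\varepsilon(C)\notin\U$. Subsets of $\varepsilon$--small sets are $\varepsilon$--small.

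We claim that $B^*$ is a countable union of $\varepsilon$--small sets for each $\varepsilon>0$. Suppose this fails for some $\varepsilon$. Remove from $B^*$ all basic open sets which are countable unions of $\varepsilon$--small sets. The remainder $K$ is nonempty. No nonempty relatively open subset of $K$ is $\varepsilon$--small, since otherwise a basic open set meeting $K$ would have been removed.

Say that $u\in E$ \emph{splits} a set $O\subset K$ if $u$, as a function on $O$, takes a value greater than $\varepsilon$ and a value less than $\varepsilon/2$. If $O$ is nonempty and relatively open, then
\begin{equation}\label{e:split}
\{(n,m):u_{n,m}\text{ splits }O\}\in\U .
\end{equation}
Indeed, $J_\varepsilon(O)\in\U$, and $\lim_\U x^*(u_{n,m})=0$ for any fixed $x^*\in O$.

We define a new array row by row. Suppose the rows $(y_{i,j})_j$ with $i<n$ have been defined. Consider $K$ and all nonempty sets obtained by intersecting $K$ with some of the sets
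\[
\{x^*:x^*(y_{i,j})>\varepsilon\},\qquad\{x^*:x^*(y_{i,j})<\varepsilon/2\}\qquad(i,j<n).
\]
These are finitely many relatively open sets. By \eqref{e:split}, some row of the original array has a subsequence whose terms split all of them. Take this subsequence as $(y_{n,m})_m$.

Let $(n_k,m_k)_{k\le l}$ be as in \eqref{e:array}, and put $z_k=y_{n_k,m_k}$. By induction on $l$, for every $F\subset\{1,\dots,l\}$ there is $x_F^*\in K$ with $x_F^*(z_k)>\varepsilon$ for $k\in F$ and $x_F^*(z_k)<\varepsilon/2$ for $k\notin F$. With $F=\{k:c_k\ge0\}$ we get
\[
2\Big\|\sum_kc_kz_k\Big\|\ge(x_F^*-x_{F^c}^*)\Big(\sum_kc_kz_k\Big)\ge\frac\varepsilon2\sum_k|c_k|.
\]
So $(y_{n,m})$ is an $\ell^1$--array. This contradiction proves the claim.

For each $j\in\N$, cover $B^*$ by countably many $(1/j)$--small sets $C$. Let $J_1,J_2,\dots$ enumerate the complements of all the resulting sets $J_{1/j}(C)$. If $(n_k,m_k)$ is eventually in each $J_i$, then $\limsup_kx^*(u_{n_k,m_k})\le1/j$ for all $x^*\in B^*$ and all $j$. Thus $u_{n_k,m_k}\wto0$. Finally, we can choose $(n_k,m_k)\in J_1\cap\dots\cap J_k$ with $n_k$ strictly increasing.
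\end{proof}

The next lemma is the core of the paper. A family $\K$ of finite subsets of $B$ is \emph{hereditary} if it contains all subsets of its members. For $s\in\K$ put
\[
S_\K(s)=\{x\in B:s\cup\{x\}\in\K\}.
\]
If $\K$ is hereditary, then $S_\K(t)\subset S_\K(s)$ whenever $s\subset t\in\K$.

\begin{lem}\label{l:select}
Suppose that every array in $E$ has a weakly null diagonal. Let $\mu$ be a finitely additive probability on all subsets of $B$ such that every set of positive measure contains a weakly null sequence. Let $\varepsilon>0$, and let $\K$ be a nonempty hereditary family with $\mu(S_\K(s))\ge\varepsilon$ for all $s\in\K$. Then there is a weakly null sequence $(z_k)$ with $\{z_1,\dots,z_k\}\in\K$ for every $k$.
\end{lem}

\begin{proof}
Write $S=S_\K$.

\emph{Step 1: stable sets and threads.} For $\eta>0$, call $s\in\K$ \emph{$\eta$--stable} if
\[
\mu(S(s)\setminus S(t))\le\eta\quad\text{whenever }s\subset t\in\K.
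\]
A member of $\K$ containing an $\eta$--stable set is $\eta$--stable. Every $s\in\K$ is contained in an $\eta$--stable set: take $s'\supset s$ in $\K$ with $\mu(S(s'))$ within $\eta$ of $\inf\{\mu(S(t)):s\subset t\in\K\}$.

A \emph{thread} is an at most countable set $P\subset B$ whose finite subsets all belong to $\K$, and which has an $\eta$--stable finite subset for every $\eta>0$. Every $s\in\K$ is contained in a thread, namely the union of an increasing sequence of $(1/k)$--stable supersets of $s$.

For a nonempty countable family $\G$ of threads, let $[\G]$ be the countable family of all finite subsets of members of $\G$, and put
\[
\varphi(\G)=\inf\{\mu(S(s_1)\cap\dots\cap S(s_l)):l\in\N,\ s_1,\dots,s_l\in[\G]\}.
\]
If $\G$ consists of one thread, the intersection contains $S(s_1\cup\dots\cup s_l)$, so $\varphi(\G)\ge\varepsilon$.

\emph{Step 2: adding one row.} Suppose $c=\varphi(\G)>0$. We construct a weakly null sequence $(y_m)$ in $B$ and a countable family of threads $\G^+\supset\G$ such that $\varphi(\G^+)\ge c/2$ and
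\begin{equation}\label{e:row}
\text{for each }s\in[\G],\quad s\cup\{y_m\}\in[\G^+]\text{ for all large }m.
\end{equation}
List $\G$ as $P_1,P_2,\dots$, allowing repetitions. For each $i$ choose finite sets $p_{i,1}\subset p_{i,2}\subset\cdots$ with union $P_i$ such that $p_{i,m}$ is $c2^{-i-m-1}$--stable. The sets
\[
C_m=\bigcap_{i\le m}S(p_{i,m})
\]
decrease and have measure at least $c$. Hence there is an array whose $n$th row lies in $C_n$. A weakly null diagonal $(y_m)$ of this array satisfies $y_m\in C_m$ for all $m$. For $i\le m$ we thus have $p_{i,m}\cup\{y_m\}\in\K$, and we choose a thread $P_{i,m}$ containing this set. Put $\G^+=\G\cup\{P_{i,m}:i\le m\}$. A finite subset of $P_i$ lies in $p_{i,m}$ for all large $m$, which gives \eqref{e:row}.

To estimate $\varphi(\G^+)$, take a finite intersection of sets $S(s)$ with $s\in[\G^+]$. Merge those $s$ which come from the same new thread $P_{i,m}$, and add $p_{i,m}$ to the result. This can only decrease the intersection, which now has the form
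\[
\bigcap_{j\le l}S(s_j)\cap\bigcap_{(i,m)\in F}S(t_{i,m}),\qquad s_j\in[\G],\quad p_{i,m}\subset t_{i,m}\in\K,
\]
with $F$ finite. If each $t_{i,m}$ is replaced by $p_{i,m}\in[\G]$, the intersection has measure at least $c$. By stability, this replacement increases the measure by at most $\sum_{i,m}c2^{-i-m-1}\le c/2$. Therefore $\varphi(\G^+)\ge c/2$.

\emph{Step 3: conclusion.} Let $\G_0$ consist of one thread. Put $\G_n=\G_{n-1}^+$, and let $(y_{n,m})_m$ be the weakly null sequence produced in passing from $\G_{n-1}$ to $\G_n$. List the countable family $\mathcal L=\bigcup_n[\G_n]\subset\K$ as $r_1,r_2,\dots$. By \eqref{e:row}, after deleting finitely many terms from each row we have
\[
r_j\cup\{y_{n,m}\}\in\mathcal L\quad\text{for all }m,\text{ provided that }j\le n\text{ and }r_j\in[\G_{n-1}].
\]
Let $(v_k)$ be a weakly null diagonal of this array. For each $r\in\mathcal L$ we then have $r\cup\{v_k\}\in\mathcal L$ for all large $k$. Starting from $\emptyset\in\mathcal L$, we inductively select a subsequence $(z_k)$ of $(v_k)$ with $\{z_1,\dots,z_k\}\in\mathcal L$ for every $k$.
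\end{proof}

Call $V\subset B$ a \emph{trap} if every weakly null sequence in $B$ lies eventually in $V$. The traps form a filter $\mathcal V$. If $S\subset B$ contains no weakly null sequence, then $B\setminus S$ is a trap. We write $\co V$ for the convex hull of $V$.

\begin{prop}\label{p:convex}
Suppose that every array in $E$ has a weakly null diagonal. If a set $A\subset E$ meets $\co V$ for every trap $V$, then $A$ contains a weakly null sequence.
\end{prop}

\begin{proof}
For each trap $V$ choose a finitely supported probability $\mu_V$ on $V$ whose barycentre $a_V$ belongs to $A$. Take an ultrafilter $\mathcal F$ on the set $\mathcal V$ containing $\{V'\in\mathcal V:V'\subset V\}$ for each $V\in\mathcal V$, and put
\[
\mu(S)=\lim_{V,\mathcal F}\mu_V(S)\qquad(S\subset B).
\]
This is a finitely additive probability giving measure $1$ to each trap. Hence every set of positive measure contains a weakly null sequence.

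Fix $\varepsilon>0$. Let $\K_\varepsilon^0$ consist of the finite sets $s\subset B$ on which some $x^*\in B^*$ is at least $\varepsilon$. It includes the empty set. Define
\[
\K_\varepsilon^{\xi+1}=\{s\in\K_\varepsilon^\xi:\mu(S_{\K_\varepsilon^\xi}(s))\ge\varepsilon\},
\]
and take intersections at limit ordinals. These families are hereditary and decreasing, so they are eventually equal to a hereditary family $\K$ with $\mu(S_\K(s))\ge\varepsilon$ for all $s\in\K$.

If $\K$ were nonempty, Lemma \ref{l:select} would give a weakly null sequence $(z_k)$ and functionals $x_l^*\in B^*$ with $x_l^*(z_k)\ge\varepsilon$ for $k\le l$. A weak$^*$ cluster point of $(x_l^*)$ would be at least $\varepsilon$ at every $z_k$, which is absurd. So $\K$ is empty. Each $s\in\K_\varepsilon^0$ therefore has a rank $\rho_\varepsilon(s)$, the unique $\xi$ with $s\in\K_\varepsilon^\xi\setminus\K_\varepsilon^{\xi+1}$. By the definition of the derivation, the set
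\[
N_\varepsilon(s)=\{x\in B:s\cup\{x\}\in\K_\varepsilon^0,\ \rho_\varepsilon(s\cup\{x\})\ge\rho_\varepsilon(s)\}
\]
satisfies $\mu(N_\varepsilon(s))<\varepsilon$.

Now choose traps $V_1,V_2,\dots$ inductively. With $D_n$ the finite set $\bigcup_{i<n}\operatorname{supp}\mu_{V_i}$, we require
\begin{equation}\label{e:choice}
\mu_{V_n}(N_{1/j}(s))<1/j\quad\text{for all }j\le n\text{ and all }s\in\K_{1/j}^0\text{ with }s\subset D_n .
\end{equation}
This is possible, since each of these finitely many conditions holds on a member of $\mathcal F$. Put $D=\bigcup_nD_n$.

Let $x^*\in B^*$ and $\varepsilon=1/j$, and put $H=\{x\in D:x^*(x)\ge\varepsilon\}$. All finite subsets of $H$ belong to $\K_\varepsilon^0$. Choose one of least rank and call it $s$. Then $H\subset N_\varepsilon(s)$, so \eqref{e:choice} gives $\mu_{V_n}(H)<\varepsilon$ for all large $n$. As $\mu_{V_n}$ is supported in $D$,
\[
x^*(a_{V_n})\le\varepsilon+\mu_{V_n}(H)<2\varepsilon
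\]
for these $n$. Since $x^*\in B^*$ and $j$ were arbitrary, $a_{V_n}\wto0$.
\end{proof}

We turn to the other side of the dichotomy. For the rest of this section, $(y_{n,m})$ is an $\ell^1$--array with constant $\delta$, so that $\delta\le\|y_{n,m}\|\le1$. We shall use that, for arbitrary indices $m_k$,
\begin{equation}\label{e:osc}
n_k\to\infty,\ \ \sup_k\|w_k\|<\delta\quad\Longrightarrow\quad(y_{n_k,m_k}+w_k)\text{ is not weakly convergent}.
\end{equation}
Indeed, after passing to a subsequence the indices are as in \eqref{e:array}. The Hahn--Banach theorem then gives $x^*\in B^*$ with $x^*(y_{n_k,m_k})=(-1)^k\delta$.

Put $\theta=\delta/4$, so that $\sum_{i\ge1}\theta^i\le\delta/3$. To a finite or infinite sequence $\sigma=(m_1,m_2,\dots)$ in $\N$ we assign the vector
\[
x_\sigma=\theta y_{1,m_1}+\theta^2y_{m_1,m_2}+\theta^3y_{m_2,m_3}+\cdots\in B,\qquad x_\emptyset=0 .
\]
The column used by each term is the row used by the next. Write $\sigma|j$ for the initial segment of length $j$, and $s^\frown m$ for a finite sequence $s$ followed by $m$. Then
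\begin{equation}\label{e:tree}
\|x_\sigma-x_{\sigma|j}\|\le\theta^j\delta/3,\qquad x_{s^\frown m}\wto x_s\ \text{ as }m\to\infty .
\end{equation}
The case $j=1$ shows that $x_\sigma\ne0$ for $\sigma\ne\emptyset$.

\begin{lem}\label{l:conv}
If $x_{\sigma^k}\wto x$, then along a subsequence one of the following holds:
\begin{enumerate}[(a)]
\item all $\sigma^k$ equal one finite sequence $s$, and $x=x_s$;
\item $\sigma^k=s^\frown l_k$ for one finite sequence $s$, where $l_k\to\infty$, and $x=x_s$;
\item there is $\sigma\in\N^\N$ such that $\sigma^k$ eventually extends $\sigma|j$ for each $j$, and $x=x_\sigma$.
\end{enumerate}
\end{lem}

\begin{proof}
By diagonal extraction we may assume that, for each $j$, the $j$th entry $m_j^k$ of $\sigma^k$ is eventually constant, or is eventually missing, or tends to infinity. If all entries are eventually constant, (c) follows from \eqref{e:tree}.

Otherwise let $j$ be the first position where they are not, and let $s$ be the eventual value of $\sigma^k|(j-1)$. If $m_j^k$ is eventually missing, (a) holds. If $m_j^k\to\infty$ and $m_{j+1}^k$ is eventually missing, (b) holds. In the remaining case, for large $k$,
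\[
\theta^{-j-1}\big(x_{\sigma^k}-x_{s^\frown m_j^k}\big)=y_{m_j^k,m_{j+1}^k}+w_k,\qquad\|w_k\|\le\delta/3 .
\]
The left side converges weakly, contrary to \eqref{e:osc}.
\end{proof}

\begin{prop}\label{p:bad}
The set $A=\{x_\sigma:\sigma\in\N^\N\}\subset B$ is sequentially weakly closed and does not contain $0$. Moreover:
\begin{enumerate}[(1)]
\item The $\tau$--closure of each neighbourhood of $0$ in $(B,\tau)$ meets $A$.
\item If $g:E\to\mathbb R$ is s.w.l.s.c and Lipschitz, and $g\le0$ on $A$, then $g(0)\le0$.
\item For $f=d(\cdot,A)$, the function $Rf$ is not s.w.l.s.c.
\item For every countable ordinal $\alpha$ there is a nonempty countable $C\subset B$ such that $R^\alpha I_C$ is not s.w.l.s.c.
\end{enumerate}
\end{prop}

\begin{proof}
For infinite sequences $\sigma^k$ only case (c) of Lemma \ref{l:conv} can occur, so $A$ is sequentially weakly closed. We have already seen that $0\notin A$.

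(1). Let $V$ be open in $(B,\tau)$ and contain $0=x_\emptyset$. By \eqref{e:tree}, $x_s\in V$ implies $x_{s^\frown m}\in V$ for large $m$. So there is $\sigma\in\N^\N$ with $x_{\sigma|j}\in V$ for all $j$. These points converge in norm to $x_\sigma\in A$.

(2). Let $L$ be a Lipschitz constant of $g$, and fix $j$. By \eqref{e:tree}, $g(x_s)\le L\theta^j$ for all $s$ of length $j$. Since $g(x_s)\le\liminf_mg(x_{s^\frown m})$, the same bound holds for the lengths $j-1,\dots,0$. Thus $g(0)\le L\theta^j$ for every $j$.

(3). The function $Rf$ is Lipschitz and vanishes on $A$. By (2) it suffices to show that $Rf(0)>0$. If not, there are $v_k\wto0$ and $\sigma^k=(m_1^k,m_2^k,\dots)\in\N^\N$ with $\|v_k-x_{\sigma^k}\|\le\theta^2\delta/3$. Suppose $m_1^k=m$ for infinitely many $k$. For these $k$ we have $\|v_k-\theta y_{1,m}\|\le2\theta\delta/3$, and in the weak limit $\|y_{1,m}\|\le2\delta/3$, which is false. Hence $m_1^k\to\infty$. But then the weakly null sequence $\theta^{-2}(v_k-\theta y_{1,m_1^k})$ stays within $2\delta/3$ of $y_{m_1^k,m_2^k}$, contrary to \eqref{e:osc}.

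(4). For each countable ordinal $\beta>0$, fix a nondecreasing sequence of ordinals $\beta[m]<\beta$ with $\sup_m(\beta[m]+1)=\beta$. Build a labelled tree $T$ of finite sequences as follows. The root $\emptyset$ has label $\alpha+1$. A node $s$ with label $\beta>0$ has the children $s^\frown m$, $m\in\N$, with labels $\beta[m]$. Nodes with label $0$ have no children. Labels strictly decrease along branches, so $T$ has no infinite branch. Let $C_\beta$ be the set of all $x_s$ such that $s\in T$ has label at most $\beta$, and put $C=C_0$.

Every weak limit of a sequence in $C_\beta$ lies in $C_{\beta+1}$. To see this, apply Lemma \ref{l:conv}. Case (a) is clear and case (c) is excluded. In case (b), infinitely many children of $s$ have label at most $\beta$. By monotonicity they all do, so $s$ has label at most $\beta+1$.

Transfinite induction now gives $R^\beta I_C\ge I_{C_\beta}$ for all $\beta$. Only the root has $x_s=0$, so $R^\alpha I_C(0)=+\infty$. On the other hand, induction on the label shows that every s.w.l.s.c function $g\le I_C$ satisfies $g(x_s)\le0$ for all $s\in T$, and in particular $g(0)\le0$. Hence $R^\alpha I_C$ is not s.w.l.s.c.
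\end{proof}

\section{Proofs of the main results and closing remarks}\label{s3}

\begin{proof}[Proof of Theorem \ref{t:env}]
$(1)\Rightarrow(2)$ is Proposition \ref{p:tzg}.

$(2)\Rightarrow(3)$ holds because $d(\cdot,A)=(I_A)_1$.

$(2)\Rightarrow(4)$ holds because a proper norm lower semicontinuous function bounded below is the supremum of its envelopes $f_k$, see \cite[Lemma 2.4]{TZG}.

For the converses, suppose (1) fails. There is a weakly null sequence $(u_n)$ of unit vectors. By the Eberlein--\v Smulian theorem there is also a sequence $(z_n)$ in $B$ with no weakly convergent subsequence. For $a,b>0$, a weakly convergent sequence in $\{au_n+bz_n:n\in\N\}$ can then take only finitely many values.

$(3)\Rightarrow(1)$. The set $A=\{u_n+z_n/3:n\in\N\}$ is bounded and sequentially weakly closed. We have $d(u_n,A)\le1/3$ and $d(0,A)\ge2/3$, so (3) fails.

$(4)\Rightarrow(1)$. Let $A=\{ju_n+z_n/j:j\ge2,\ n\in\N\}$. Since $\|ju_n+z_n/j\|\ge j-1$, we have $0\notin A$, and a weakly convergent sequence in $A$ uses only finitely many $j$. Thus $A$ is sequentially weakly closed. If $g\le I_A$ is s.w.l.s.c with Lipschitz constant $L$, then $g(0)\le\liminf_ng(ju_n)\le L/j$ for all $j\ge2$. So $g(0)\le0$, and (4) fails for $I_A$.
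\end{proof}

For Theorem \ref{t:main} we first prove $(1)\Rightarrow(2)\Rightarrow(3)\Rightarrow(4)$. We then derive (5)--(10), and show that each of them implies (1).

\begin{proof}[Proof of Theorem \ref{t:main}]
$(1)\Rightarrow(2)$ is Lemma \ref{l:diag}.

$(2)\Rightarrow(3)$. Let $r>0$, and let $A\subset rB$ contain no weakly null sequence. We claim that there is a symmetric convex set $W\subset rB$ such that every weakly null sequence in $rB$ lies eventually in $W$, and $A+W$ contains no weakly null sequence.

By Proposition \ref{p:convex} there is a trap $V$ with $(3r)^{-1}A\cap\co V=\emptyset$. Put $W=r\co(V\cap(-V))$. Since $V\cap(-V)$ is a trap, $W$ has the first property. Also $A\cap3W=\emptyset$. Suppose $a_n+w_n\wto0$ with $a_n\in A$ and $w_n\in W$. This sequence lies in $2rB$, hence eventually in $2W$. Then $a_n\in3W$ for large $n$, a contradiction. The claim follows.

Now let $A$ be as in (3). Applying the claim repeatedly, with radii $r_j\ge j$, we obtain bounded symmetric convex sets $W_1,W_2,\dots$ with two properties. Every weakly null sequence in $jB$ lies eventually in $W_j$, and $A+W_1+\dots+W_j$ contains no weakly null sequence. In particular $0\in W_j$ and $0\notin A+W_1+\dots+W_j$. The increasing union
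\[
W_\infty=\bigcup_j(W_1+\dots+W_j)
\]
is therefore symmetric, convex and disjoint from $A$. Every weakly null sequence is bounded, so it lies eventually in $W_\infty$. Applied to the sequences $(x/n)_n$, this shows that $W_\infty$ is absorbing. Its Minkowski functional $p$ is thus a seminorm, and $p\ge1$ on $A$. If $x_n\wto0$ and $t>0$, then $tx_n\in W_\infty$ eventually, so $\limsup_np(x_n)\le1/t$. Hence $p\in\PP(E)$.

$(3)\Rightarrow(4)$. By Lemma \ref{l:basic}, $f\ic p\le Rf$ for all $p\in\PP(E)$. Conversely, let $x_0\in E$, let $t<Rf(x_0)$ be real, and put $b=\inf f$. The bounded set $\{f\le t\}-x_0$ contains no weakly null sequence. By (3) and scaling, there is $p\in\PP(E)$ with $p\ge|t-b|$ on this set. For each $y\in E$, either $f(y)>t$, or $f(y)+p(x_0-y)\ge b+|t-b|\ge t$. So $(f\ic p)(x_0)\ge t$.

$(4)\Rightarrow(5),(6),(7),(8)$. By (4) and Lemma \ref{l:basic}, for admissible $f$ the function $Rf$ is a supremum of s.w.c Lipschitz functions, and so is s.w.l.s.c. It remains to note that coercive Lipschitz functions are admissible, and that $Rf=f$ when $f$ is s.w.l.s.c.

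$(4)\Rightarrow(9)$. Let $f$ be admissible and s.w.l.s.c, and put $b=\inf f$ and $g=R(f_1)$. By Lemma \ref{l:basic} and (4), $g$ is coercive, Lipschitz and s.w.l.s.c, and $b\le g\le f$. So $\inf g=b$, and minimizers of $f$ minimize $g$. Suppose $f(x_0)>b$. By (4), $(f\ic p)(x_0)>b$ for some $p\in\PP(E)$. Choose $\lambda\in(0,1]$ with $\lambda p\le\|\cdot\|$. Then $f\ic\lambda p$ is an s.w.c minorant of $f_1$, so
\[
g(x_0)-b\ge(f\ic\lambda p)(x_0)-b\ge\lambda\big((f\ic p)(x_0)-b\big)>0 .
\]
Thus $g$ has no other minimizers.

$(3)\Rightarrow(10)$. Let $A\subset B$ be $\tau$--closed and $x_0\in B\setminus A$. By (3) there is $p\in\PP(E)$ with $p\ge1$ on $A-x_0$. The function $p(\cdot-x_0)$ is $\tau$--continuous, vanishes at $x_0$, and is at least $1$ on $A$.

Each of $(5)$--$(10)$ implies $(1)$. Suppose $E$ contains an $\ell^1$--array, and take $A$ from Proposition \ref{p:bad}. The function $I_A$ is admissible and s.w.l.s.c, and $I_A(0)=+\infty$. Part (3) of that proposition contradicts (5), and part (4) contradicts (6). Part (2) shows that (8) and (9) fail for $I_A$. Part (1) contradicts (10). It also shows that (7) fails for $I_A$: if $g\le I_A$ were s.w.c with $g(0)>0$, then $B\cap\{g\ge g(0)/2\}$ would be a closed neighbourhood of $0$ in $(B,\tau)$ disjoint from $A$.
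\end{proof}

We next prove the two corollaries.

\begin{proof}[Proof of Corollary \ref{c:bfs}]
A reflexive space contains no copy of $\ell^1$, hence no $\ell^1$--array. Let $E$ be nonreflexive. We use three standard facts. A nonreflexive Banach lattice contains a lattice copy of $c_0$ or of $\ell^1$. A Banach lattice with no lattice copy of $c_0$ has order continuous norm; for both facts see \cite[Chapter 4]{AB}. If a Banach function space has order continuous norm, then each continuous functional on it is integration against a function \cite[Chapter 1, \S4]{BS}.

Suppose disjoint functions $h_n\ge0$ in $E$ are equivalent to the basis of $c_0$. By the Fatou property, the pointwise sums $\sum_nc_nh_n$ with $(c_n)$ bounded form a copy of $\ell^\infty$ in $E$. So $E$ contains an $\ell^1$--array, by Example \ref{ex}.

Otherwise the norm is order continuous, and there are disjoint unit vectors $h_n$ equivalent to the basis of $\ell^1$. The measure is equivalent to a nonatomic probability, which carries independent symmetric random signs $r_m$. These are weak$^*$ null in $L^\infty$, so $y_{n,m}=h_nr_m$ has weakly null rows. For distinct $n_k$, disjointness gives $|\sum_kc_ky_{n_k,m_k}|=|\sum_kc_kh_{n_k}|$. Hence \eqref{e:array} holds.
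\end{proof}

\begin{proof}[Proof of Corollary \ref{c:baire}]
The stated approximation property implies (7) of Theorem \ref{t:main}, hence (1).

Conversely, assume (1). Each ball $(nB,\tau)$ is regular by the theorem. It is Lindel\"of because $\tau$ is coarser than the separable norm topology. So it is normal. Let $f$ be proper and s.w.l.s.c with $b=\inf f>-\infty$, and let $b<t<f(x_0)$. The set $A=\{f\le t\}$ is $\tau$--closed. On a ball $n_0B$ containing $x_0$, take a $\tau$--continuous function $h$ with values in $[0,1]$, equal to $1$ at $x_0$ and to $0$ on $A\cap n_0B$. Once $h$ is defined on $nB$, set it equal to $0$ on $A\cap(n+1)B$, and extend it to $(n+1)B$ by Tietze's theorem.

The resulting $h:E\to[0,1]$ is s.w.c, since weakly convergent sequences are bounded. The function $b+(t-b)h$ is a minorant of $f$ with value $t$ at $x_0$. Together with the constant $b$, such minorants have supremum $f$. Their strict hypographs are norm open in the separable space $E\times\mathbb R$, so countably many of them have the same supremum. Taking successive maxima gives the required sequence.
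\end{proof}

We close with four remarks on the scope of Theorem \ref{t:main}.

\begin{rem}\label{r:bft}
Proposition \ref{p:bft} was not used above, and it follows from $(1)\Rightarrow(3)$. Let $E$ contain no copy of $\ell^1$, and let $p\in\PP(E)$. By Rosenthal's theorem \cite{Ros74}, each bounded sequence has a weakly Cauchy subsequence, and such a subsequence is $p$--Cauchy. So $p=\|T(\cdot)\|$ for a compact operator $T$, and $p$ is weakly continuous on bounded sets. By (3), a bounded set containing no weakly null sequence does not have $0$ in its weak closure.
\end{rem}

\begin{rem}\label{r:sums}
The class of spaces described by Theorem \ref{t:main} is closed under isomorphisms and closed subspaces. It is also closed under finite or countable $c_0$--sums and $\ell^q$--sums, $1<q<\infty$. Indeed, a bounded sequence in such a sum is weakly null iff all its coordinates are. Given an array, apply Lemma \ref{l:diag} to each coordinate, and choose a diagonal whose indices lie eventually in each of the countably many members of $\U$ obtained. Thus $\ell^2(\ell^1)$ belongs to the class, while $\ell^1(\ell^2)$ does not.
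\end{rem}

\begin{rem}
The formula in (4) extends to sequential $\Gamma$--lower limits. Let $E$ contain no $\ell^1$--array, and let $F_n$ be proper functions with a common admissible minorant $f$. Then
\[
\inf\{\liminf\nolimits_nF_n(x_n):x_n\wto x\}=\sup_{p\in\PP(E)}\liminf_n\,(F_n\ic p)(x).
\]
The inequality $\ge$ follows from $(F_n\ic p)(x)\le F_n(x_n)+p(x-x_n)$. Let a real number $t$ be less than the left side, and put $A_n=\{F_n\le t\}-x$. These sets are uniformly bounded, and there is no weakly null sequence $a_k\in A_{n_k}$ with $n_1<n_2<\cdots$. By (2), only finitely many $A_n$ contain a weakly null sequence. Hence $\bigcup_{n\ge N}A_n$ contains none for large $N$. The argument for $(3)\Rightarrow(4)$, with $b=\inf f$, now gives one $p\in\PP(E)$ such that $(F_n\ic p)(x)\ge t$ for all $n\ge N$.
\end{rem}

\begin{rem}
Coercivity cannot be dropped from Theorem \ref{t:main}. For (8) this is shown by Theorem \ref{t:env}. For relaxation, von Neumann's classical example works in every non--Schur space. If $(u_n)$ is a weakly null sequence of unit vectors and $A=\{u_n+nu_m:n\ge2,\ m\in\N\}$, then $RI_A(u_n)=0$ for $n\ge2$, while $RI_A(0)=+\infty$.

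In (6) the ordinal must be independent of $f$. If $E$ is separable, the increasing norm closures of the epigraphs of $R^\alpha f$, $\alpha<\omega_1$, are constant from some countable $\alpha$ on. The closure of the epigraph of $R^\alpha f$ lies in the epigraph of $R^{\alpha+1}f$. Hence $R^{\alpha+2}f=R^{\alpha+1}f$, and this function is s.w.l.s.c. In $L^1(0,1)$, therefore, each admissible function becomes s.w.l.s.c after countably many relaxations, but the number required has no countable bound.
\end{rem}

\end{document}
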